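# Lookahead and Trajectory Length in Generalized Continuous-Time Models for Nesterov's Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized continuous-time models of Park, Cho and Yang evaluate the gradient at a lookahead point set by a coefficient $a(t)\in[0,1]$. Their convergence guarantee does not depend on this coefficient, but the two extremes behave differently. The choice $a=1$ gives gradient flow, whose trajectories have finite length. The choice $a=0$ gives Nesterov's ODE, whose trajectories can be infinitely long. We determine how much lookahead finite length requires. First, we prove that a constant lookahead $a\in(0,1/2]$ bounds the length by $O(\log(1/a))$ times the square root of the initial energy. This holds for every smooth convex objective on $\mathbb R^n$ that has a minimizer, in every smooth strongly convex Bregman geometry, with a constant independent of the objective. Second, we show that the logarithm is sharp. Third, we show that every lookahead tending to zero, however slowly, admits an infinitely long trajectory for a $C^\infty$ convex function of one variable. A non-increasing lookahead therefore guarantees finite length if and only if its limit is positive.

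## 1 Introduction

Continuous-time models are a standard tool for comparing accelerated methods with gradient descent. Park, Cho and Yang (2024) introduced a family that contains models of both. In its simplest form it reads

$$\ddot X+\frac{3}{t+1}\dot X+\nabla f\Big(X+a(t)\,\frac{t+1}{2}\,\dot X\Big)=0,\qquad 0\le a(t)\le 1. \tag{1}$$

For $a=0$ this is the ODE of Su, Boyd and Candès (2016), with shifted time. For $a=1$ the lookahead point follows a reparametrized gradient flow. Park et al. prove the same $O(1/t^2)$ bound for every measurable $a$, so their analysis does not distinguish the members of the family.

The length of the trajectory does distinguish the endpoints. Convex gradient flows in $\mathbb R^n$ have finite length whenever a minimizer exists (Manselli and Pucci, 1991), whereas Nesterov's flow need not (Ryu, 2026). We therefore ask:

> *How much lookahead makes the generalized model travel a finite distance, and how does that distance grow as the lookahead decreases?*

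### 1.1 Contributions

We answer both parts under the ideal scaling, which is the critical case of the model and includes (1). Any constant positive lookahead is enough, and no vanishing lookahead is.

The upper bound cannot be read off from the Lyapunov function. Dissipation estimates control squared quantities, while length is the integral of the speed. Moreover, the trajectories oscillate, so they lack the self-contraction property used for gradient flow. We show that the oscillation nearly dies out at least once in every window of length $O(\log(1/a))$ on a logarithmic clock. The positions at these times are close enough to self-contracted for their total displacement to be bounded.

The results are the following.

- For measurable $a$ with $0<\underline a\le a(t)\le\bar a<1$, the length is at most $CR\log(e/\underline a)$. Here $R^2/2$ is the initial energy, and $C$ depends only on the dimension, $\bar a$ and the conditioning of the mirror map (Section 3).
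- The trajectory converges, and the rate of Park et al. improves from $O(\cdot)$ to $o(\cdot)$. This holds in Bregman geometry, and also for lookaheads that decay slowly (Section 3).
- The logarithm cannot be improved. If $a(t)\to0$, some $L$-smooth $C^\infty$ convex function on $\mathbb R$ has a trajectory of infinite length (Section 4).
- The last result applies to several existing models of Nesterov's method, including those with gradient correction (Section 5).

### 1.2 Related work

Manselli and Pucci (1991) bounded the length of steepest descent curves. Daniilidis, Ley and Sabourau (2010) introduced self-contracted curves. Their rectifiability was proved in Euclidean space by Daniilidis, David, Durand-Cartagena and Lemenant (2015), and in finite-dimensional normed spaces by Stepanov and Teplitskaya (2017). Daniilidis, Deville and Durand-Cartagena (2019) treated relaxed versions of the condition. Our Lemma 3.3 adapts the cone and finite-net argument of this literature to Bregman divergences and additive errors. Length bounds must depend on the dimension even for gradient flow (Gupta, Balakrishnan and Ramdas, 2021).

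For inertial systems, finite length is known under additional geometric assumptions on the objective. Examples are the Kurdyka–Łojasiewicz inequality with constant damping (Bégout, Bolte and Jendoubi, 2015) and growth and flatness conditions with vanishing damping (Aujol, Dossal and Rondepierre, 2019). We make no assumption of this kind.

Point convergence of Nesterov's dynamics at critical damping, in Euclidean geometry, is due to Jang and Ryu (2025); see also Boţ, Fadili and Nguyen (2025). The closest work to ours is that of Ryu (2026), who constructed a convex $C^1$ function on $\mathbb R^2$ whose Nesterov flow has infinite length. Theorem 4.1 strengthens this to $C^\infty$ functions with Lipschitz gradient, to dimension one, and to every vanishing lookahead. Its building block is the oscillation on $|x|$ examined by Su et al. (2016).

Lookahead gradients appear in the models of Muehlebach and Jordan (2019) and Alecsa, László and Pinţa (2021), where the corresponding coefficient $a(t)$ tends to zero. A constant interpolation weight between an iterate and its running average is used in the schedule-free methods of Defazio et al. (2024). To our knowledge, the dependence of the length on the lookahead has not been studied.

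## 2 Preliminaries

### 2.1 Convex optimization and Bregman divergences

Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-smooth, with minimum value $0$. We fix a minimizer $x^*$, which need not be unique. Let $g$ be $1$-strongly convex with $\kappa$-Lipschitz gradient. Its Bregman divergence $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$ satisfies

$$\tfrac12\|y-x\|^2\le D_g(y,x)\le\tfrac\kappa2\|y-x\|^2 .$$

The divergence $D_f\ge0$ is defined in the same way. The letter $C$ denotes constants that depend only on $n$, $\kappa$ and, where it appears, $\bar a$. In particular, they do not depend on $f$ or $L$.

### 2.2 The generalized model

Let $\beta$ be continuously differentiable, with $\dot\beta>0$ and $\beta(t)\to\infty$. Let $a:[0,\infty)\to[0,1]$ be measurable. The model (G-ODE-C) of Park et al. (2024), under the ideal scaling $e^\alpha=\dot\beta$, is

$$Y=X+a(Z-X),\qquad \dot X=\dot\beta\,(Z-X),\qquad \frac{d}{dt}\nabla g(Z)=-\dot\beta e^{\beta}\,\nabla f(Y),$$

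with $X(0)=Z(0)=x_0$. Equation (1) is the case $g=\frac12\|\cdot\|^2$ and $e^\beta=(t+1)^2/4$. We write

$$\mathcal L=\int_0^\infty\|\dot X\|\,dt,\qquad \tfrac12R^2=e^{\beta(0)}f(x_0)+D_g(x^*,x_0).$$

Length does not depend on the parametrization, so we use $s=\beta(t)$ as time and denote $d/ds$ by a prime. The model becomes

$$X'=V:=Z-X,\qquad (\nabla g(Z))'=-G,\qquad G:=e^s\nabla f(Y),\qquad Y=X+aV. \tag{2}$$

In terms of $A=e^s$ and $A_0=e^{\beta(0)}$, it is the integral system

$$\nabla g(Z)=\nabla g(x_0)-\int_{A_0}^{A}\nabla f(Y),\qquad X=\frac1A\Big(A_0x_0+\int_{A_0}^AZ\Big). \tag{3}$$

Both $\nabla f$ and $(\nabla g)^{-1}$ are Lipschitz. Picard iteration and Grönwall's inequality therefore give a unique global, locally Lipschitz solution. On bounded time intervals, it depends continuously on $\nabla f$ in the uniform norm. We will often use the *averaging property*: for $s_1\le s_2$, the point $X(s_2)$ lies in the convex hull of $X(s_1)$ and $Z([s_1,s_2])$.

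### 2.3 Lyapunov inequalities

For $u\in\mathbb R^n$, define

$$E_u=e^sf(X)+D_g(u,Z),\qquad q=e^s\langle\nabla f(Y)-\nabla f(X),V\rangle,\qquad \tfrac12r^2=e^sf(X)+D_g(X,Z),$$

with $r\ge0$. Then $q\ge0$ by convexity, and $r\ge\|V\|$. The next lemma is the Lyapunov computation of Park et al., with an arbitrary reference point and with the dissipation terms kept.

**Lemma 2.1.** *For every $u$ and almost every $s$,*

$$\langle G,X-u\rangle\ge e^s\big(f(X)-f(u)+D_f(u,Y)\big)-aq, \tag{4}$$

$$E_u'+e^sD_f(u,Y)+(1-a)q\le e^sf(u). \tag{5}$$

*Proof.* We have $\langle G,X-u\rangle=e^s(f(Y)-f(u)+D_f(u,Y))-a\langle G,V\rangle$. Substituting $f(Y)\ge f(X)+a\langle\nabla f(X),V\rangle$ gives (4). Since $D_g(u,Z)'=-\langle G,Z-u\rangle$, we have $E_u'=e^sf(X)-q-\langle G,X-u\rangle$. Now (4) gives (5). ∎

**Lemma 2.2.** *The following hold for every lookahead.*

1. *$X$ and $Z$ stay within distance $R$ of $x^*$, and $r\le CR$.*
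2. *If $s_1\le s_2\le s_3$ and $u=X(s_3)$, then*
$$D_g(u,Z(s_2))\le D_g(u,Z(s_1))+\tfrac12r(s_1)^2+\tfrac12r(s_2)^2 .$$
3. *Let $s_1\le s_2$ and $d=\|Z(s_2)-Z(s_1)\|+r(s_1)+r(s_2)$. On $[s_1,s_2]$, both $X$ and $Z$ stay within $Cd$ of $X(s_2)$, and $r\le Cd$.*

*Proof.* By (5), $E_{x^*}\le R^2/2$. Together with the averaging property, this proves part 1.

For part 2, integrate (5) over $[s_2,s_3]$ with reference point $X(s_2)$:

$$e^{s_3}f(X(s_3))\le\tfrac12r(s_2)^2+(e^{s_3}-e^{s_2})f(X(s_2))\le\tfrac12e^{s_3-s_2}r(s_2)^2 .$$

Thus $e^{s_2}f(u)\le\frac12r(s_2)^2$. Integrating (5) over $[s_1,s_2]$ with reference point $u$ gives the claim.

For part 3, take $u=X(s_2)$. Both $X(s_1)$ and $Z(s_1)$ are within $d$ of $u$. By (5), on $[s_1,s_2]$,

$$E_u\le\tfrac12r(s_1)^2+\tfrac\kappa2d^2+\tfrac12r(s_2)^2\le\kappa d^2 .$$

This bounds $e^sf(X)$ and $\|Z-u\|$. The averaging property bounds $\|X-u\|$, and the bound on $r$ follows. ∎

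## 3 Finite Length under Positive Lookahead

Our first main result bounds the length together with an integral of the objective error.

**Theorem 3.1.** *Let $0\le t_1<t_2\le\infty$, and suppose that $0<\underline a\le a(t)\le\bar a<1$ on $[t_1,t_2)$. Then*

$$\int_{t_1}^{t_2}\Big(\|\dot X\|+\dot\beta\sqrt{e^{\beta}f(X)}\Big)\,dt\ \le\ C(n,\kappa,\bar a)\,R\,\log\frac{e}{\underline a}.$$

The theorem follows from the two lemmas below. Their proofs are in Appendices A.1 and A.2, and they are combined in Appendix A.3.

### 3.1 Why a logarithm? Times of low energy

The first lemma says that $r$ cannot remain comparable to the size of the region visited for long.

**Lemma 3.2.** *Let $\Lambda\ge2$, and let $I$ be a compact interval of $s$-times of length at least*

$$T=\Lambda\,\big\lceil n\log_2(\Lambda/\underline a)\big\rceil .$$

*Suppose that $0<\underline a\le a\le\bar a<1$ and $r\le B$ on $I$, and that $X(I)\cup Z(I)$ has diameter at most $B$. Then*

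$$\min_I r\le CB/\sqrt\Lambda .$$

The proof follows the shrinking sublevel sets $\{e^sf\le B^2\}$ within the region visited, at resolution $\underline aB/\Lambda$. At this resolution, their volume can halve only $n\log_2(\Lambda/\underline a)$ times. Hence there is a window of length $\Lambda$ in which their shape changes by a bounded factor.

In that window, directions in which the sets are wide carry little force, by (5). Directions in which they are thin carry little velocity, because the point $X+\underline aV$ lies in the sublevel set for most of the window. Only this last step uses the lower bound on the lookahead.

### 3.2 Almost self-contracted sequences

Part 2 of Lemma 2.2 says that $Z$ approaches each future position of $X$, up to errors governed by $r$. The second lemma shows that these errors enter the length only through their sum.

**Lemma 3.3.** *Let $x_i,z_i\in\mathbb R^n$ and $r_i\ge\|x_i-z_i\|$ for $0\le i\le m$. Suppose that*

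$$D_g(x_k,z_j)\le D_g(x_k,z_i)+\tfrac12(r_i^2+r_j^2)\qquad\text{whenever } i<j\le k. \tag{6}$$

*Then*

$$\sum_{i=0}^{m-1}\|z_{i+1}-z_i\|\le C(n,\kappa)\Big(\operatorname{diam}\{z_0,\dots,z_m\}+\sum_{i=0}^m r_i\Big).$$

### 3.3 Point convergence and an improved rate

Lemma 3.2 alone gives convergence, under a weaker condition than that of Theorem 3.1.

**Corollary 3.4.** *Suppose that $\limsup_{t\to\infty} a(t)<1$ and $\log(1/a(t))=o(\beta(t))$. Then $X$, $Y$ and $Z$ converge to the same minimizer, and $f(X(t))=o(e^{-\beta(t)})$.*

*Proof.* Fix $\Lambda$. For large $s$, Lemma 3.2 applies on $[s,2s]$ with $B=CR$. Since $\Lambda$ is arbitrary, there are times $s_j\to\infty$ with $r(s_j)\to0$. Along a subsequence, $X(s_j)$ and $Z(s_j)$ converge to a minimizer $u$, and $E_u(s_j)\to0$.

By (5), $E_u$ is non-increasing, so $E_u\to0$. Hence $Z\to u$ and $e^sf(X)\to0$. By (3), $X\to u$, and therefore $Y\to u$. ∎

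## 4 Long Trajectories under Small Lookahead

In this section $n=1$ and $g(x)=x^2/2$. The examples extend to $\mathbb R^n$ by adding a quadratic in the remaining coordinates and starting those coordinates at zero.

### 4.1 Lower bounds

**Theorem 4.1.** *Let $\beta$ and $L>0$ be arbitrary, and let $x_0=1$.*

1. *There is an absolute constant $c>0$ with the following property. If $a(t)\le w$ for all $t$, where $0<w\le\frac12$, then some $L$-smooth convex $f\in C^\infty(\mathbb R)$ with minimizer $x^*=0$ satisfies $\mathcal L\ge cR\log(e/w)$.*
2. *If $a(t)\to0$, then some $L$-smooth convex $f\in C^\infty(\mathbb R)$ with a unique minimizer satisfies $\mathcal L=\infty$.*

Both parts use a smoothed absolute value. For $0<w<1$, let $\phi_w$ be an even convex $C^\infty$ function whose zero set is $[-w/2,w/2]$ and which has $\phi_w'=1$ on $[w,\infty)$. Then

$$|x|-w\le\phi_w(x)\le|x| .$$

The next lemma shows that a tiny multiple of $\phi_w$ makes a trajectory that has settled start moving again and travel far.

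**Lemma 4.2.** *There are absolute constants $c_0,w_0>0$ such that the following holds for $0<w\le w_0$. Suppose that $a\le w$ at all sufficiently large times. Let $F\ge0$ be convex, with Lipschitz derivative and with $F=0$ on $[-1,1]$. Suppose that the trajectory for $F$ from some initial point satisfies $Z\to1$ and $e^sF(X)\to0$.*

*Then, for all sufficiently small $\varepsilon>0$, the trajectory for $F+\varepsilon\phi_w$ from the same point has length at least $c_0\log(1/w)$.*

Lemma 4.2 is proved in Appendix A.4, and Theorem 4.1 in Appendix A.5.

### 4.2 The resulting characterization

**Corollary 4.3.** *Fix $\beta$.*

1. *Fix $n$ and take $g=\frac12\|\cdot\|^2$. For a constant lookahead $a\in(0,\frac12]$,*
$$c\,\log\frac ea\ \le\ \sup\frac{\mathcal L}{R}\ \le\ C(n)\log\frac ea ,$$
*where the supremum is over all $f$, $x^*$ and $x_0\ne x^*$.*
2. *Let $a$ be non-increasing. Then $\mathcal L<\infty$ for all $n$, $f$, $g$ and $x_0$ if and only if $\lim_{t\to\infty}a(t)>0$.*

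*Proof.* Part 1 follows from Theorems 3.1 and 4.1, and necessity in part 2 from Theorem 4.1. If $0<\lim a<1$, apply Theorem 3.1 with $t_1$ large.

The remaining case is $a\equiv1$. Here $f(Z)'=-e^{-s}\langle(\nabla g(Z))',Z'\rangle\le0$ almost everywhere, by monotonicity of $\nabla g$. If $u$ is a future value of $Z$, it follows that

$$D_g(u,Z)'\le-e^s\big(f(Z)-f(u)\big)\le0 .$$

Lemma 3.3 with $x_i=z_i$ and $r_i=0$ then bounds the length of $Z$ by $CR$. Finally, $V'=Z'-V$ and $V$ starts at zero, so $\int\|V\|\,ds\le\int\|Z'\|\,ds$. ∎

## 5 Consequences for Existing ODE Models

Park et al. (2024) identify the following models for convex objectives within their family. Each has the ideal scaling.

| Model | Lookahead $a(t)$ |
|---|---|
| Euclidean Bregman Lagrangian flow with $e^\alpha=\dot\beta$ (Wibisono, Wilson and Jordan, 2016) | $0$ |
| Muehlebach and Jordan (2019) | $2t/(t+3)^2$ |
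| (ODE-C) of Park et al., with step $h$ and time shift $\varepsilon$ | $h\,(2(t+\varepsilon)+h)/(t+\varepsilon+h)^2$ |

In each case $a(t)\to0$. By Theorem 4.1, each model has an infinitely long trajectory for a $C^\infty$ convex function of one variable. The gradient correction of Nesterov's method is thus too small to restore finite length.

The conclusion also holds for the ODE of Su et al. (2016), started at its singular time $t=0$. That equation is (3) with $a=0$ and $A_0=0$. Existence, uniqueness and continuous dependence hold for (3) in this case as well, so the proof of Theorem 4.1 applies unchanged.

For equation (1), the lookahead displacement is $b(t)\dot X$ with $b(t)=a(t)(t+1)/2$. Every admissible choice with $b(t)=o(t)$ allows infinite length. Every choice $b(t)=\gamma(t+1)$ with $0<\gamma<1/2$ gives finite length and $f(X)=o(1/t^2)$.

## 6 Concluding Remarks

The lookahead coefficient, which does not appear in the convergence guarantee of the generalized model, determines its worst-case length. In fixed dimension this length is of order $\log(1/a)$ for small constant $a$. Among non-increasing schedules, finite length is guaranteed exactly for those that stay away from zero.

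These results concern continuous time and the ideal scaling. We have not optimized the constant in Theorem 3.1, which grows quickly with the dimension. The theorem also leaves open lookaheads that approach $1$ without being identically $1$, and mirror maps that are singular at the boundary of their domain. A discrete counterpart for methods with a constant interpolation weight would be a natural next step.

## Appendix A Proofs

### A.1 Proof of Lemma 3.2

The case $B=0$ is trivial. Otherwise, divide the trajectory by $B$, and replace $f$ and $g$ by $B^{-2}f(B\,\cdot)$ and $B^{-2}g(B\,\cdot)$. This preserves (2) and $\kappa$, so we may assume $B=1$. No constant below depends on $\Lambda$ or $\underline a$.

**Step 1: the force along sublevel sets.** For $s\in I$, let

$$K_s=\{u\in\operatorname{conv}(X(I)\cup Z(I)) : e^sf(u)\le1\}.$$

These sets are compact, decrease with $s$ and have diameter at most $1$. Since $r\le1$, we have $X(s)\in K_s$. In particular, $u_0=X(\max I)$ belongs to all of them.

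If $\sigma\in I$ and $u\in K_\sigma$, then $E_u(\min I)\le(1+\kappa)/2$ and $\int_{\min I}^\sigma e^sf(u)\,ds\le1$. Hence (5) gives

$$\int_{\min I}^{\sigma}\big(e^sD_f(u,Y)+(1-a)q\big)\,ds\le C .$$

Taking $u=u_0$ and using $a\le\bar a<1$, we obtain

$$\int_Iq\,ds\le C. \tag{7}$$

The identity $\langle G,u-u_0\rangle=e^s\big(f(u)-f(u_0)-D_f(u,Y)+D_f(u_0,Y)\big)$ also gives

$$\int_{\min I}^{\sigma}|\langle G,u-u_0\rangle|\,ds\le C\qquad\text{for every }u\in K_\sigma. \tag{8}$$

**Step 2: a window in which the sets change little.** Put $\eta=\underline a/\Lambda$ and

$$\Omega_s=(K_s-u_0)\cup\{v:\|v\|\le\eta\},\qquad \Delta(s)=\max_{v_1,\dots,v_n\in\Omega_s}|\det(v_1,\dots,v_n)| .$$

The function $\Delta$ is non-increasing, and $\eta^n\le\Delta\le1$. The interval $I$ contains $\lceil n\log_2(1/\eta)\rceil$ consecutive windows of length $\Lambda$. One of them, $J=[s_1,s_2]$, must therefore satisfy $\Delta(s_1)\le2\Delta(s_2)$.

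Choose $v_1,\dots,v_n\in\Omega_{s_2}$ attaining $\Delta(s_2)$. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). Write $v=\sum_i\lambda_i(v)v_i$ for $v\in\mathbb R^n$. By Cramer's rule,

$$|\lambda_i(v)|\le2\qquad\text{for all }v\in\Omega_{s_1}.$$

Call an index $i$ *thin* if $\|v_i\|\le\eta$, and *wide* otherwise. For a wide index, $u_0+v_i\in K_{s_2}$. Define the linear map $Sv=\sum_{i\text{ thin}}\lambda_i(v)v_i$. Then

$$\|Sv\|\le2n\eta\quad\text{for }v\in\Omega_{s_1},\qquad \|S\|\le2n, \tag{9}$$

where the second bound holds because $\Omega_{s_1}$ contains the ball of radius $\eta$.

Let $x=X-u_0$. On $J$ we have $x\in\Omega_{s_1}$, so (8) yields

$$\int_J|\langle G,x-Sx\rangle|\,ds\le2\sum_{i\text{ wide}}\int_J|\langle G,v_i\rangle|\,ds\le C. \tag{10}$$

**Step 3: the velocity in thin directions.** Let $W=X+\underline aV$, which lies between $X$ and $Y$. By convexity of $f$ along the line through $X$ in direction $V$,

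$$f(W)\le f(X)+\underline a\,\langle\nabla f(Y),V\rangle=f(X)+\underline a\,\big(f(X)'+e^{-s}q\big).$$

Integrate over $J$, using $0\le f(X)\le e^{-s}$ and (7). This gives $\int_Je^{s_1}f(W)\,ds\le C$. Consequently $W\in K_{s_1}$ outside a subset of $J$ of measure at most $C$.

When $W\in K_{s_1}$, (9) gives

$$\|SV\|=\frac{\|S(W-u_0)-Sx\|}{\underline a}\le\frac{4n\eta}{\underline a}=\frac{4n}{\Lambda}.$$

At all other times $\|SV\|\le2n$. Hence $\int_J\|SV\|\,ds\le C$.

Set $p=\nabla g(Z)-\nabla g(u_0)$, so that $p'=-G$ and $\|p\|\le\kappa$. Integration by parts gives

$$\int_J\langle G,Sx\rangle\,ds=-\big[\langle p,Sx\rangle\big]_{s_1}^{s_2}+\int_J\langle p,SV\rangle\,ds\le C .$$

Together with (10), this shows that

$$\int_J\langle G,x\rangle\,ds\le C. \tag{11}$$

**Step 4: the energy.** By (4),

$$e^sf(X)\le\langle G,x\rangle+e^sf(u_0)+q .$$

Moreover,

$$D_g(X,Z)\le\langle\nabla g(Z)-\nabla g(X),V\rangle=\langle G,x\rangle+\big(\langle p,x\rangle-D_g(X,u_0)\big)',$$

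and the function being differentiated is bounded by $C$ in absolute value. Add these two inequalities and integrate over $J$. Using (7), (11) and $\int_Ie^sf(u_0)\,ds\le1$, we get $\int_Jr^2\,ds\le C$. Since $J$ has length $\Lambda$, the lemma follows. ∎

### A.2 Proof of Lemma 3.3

Increasing the $r_i$ preserves the hypotheses, so we may assume that they are positive and pass to the limit at the end. We absorb the errors into an extra coordinate. Put

$$M=3(1+\kappa)^{n+2},\qquad \rho_0=0,\qquad \rho_{i+1}=\rho_i+M(r_i+r_{i+1}),\qquad \zeta_i=(z_i,\rho_i)\in\mathbb R^{n+1}.$$

Then $\rho_j-\rho_i\ge M(r_i+r_j)$ for $i<j$.

**Step 1: an angle condition.** Fix $i<m$. For $j>i$, let

$$v_j=\zeta_j-\zeta_i,\qquad p_j=\big(\nabla g(z_j)-\nabla g(z_i),\ \rho_j-\rho_i\big).$$

These vectors satisfy

$$\|p_j\|\le\kappa\|v_j\|,\qquad \langle p_j,v_j\rangle\ge\|v_j\|^2,\qquad \|v_j\|\ge Mr_j>0. \tag{12}$$

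By (6) and the three-point identity, for $i<j\le k$,

$$\langle\nabla g(z_j)-\nabla g(z_i),x_k-z_i\rangle=D_g(z_i,z_j)+D_g(x_k,z_i)-D_g(x_k,z_j)\ge-\tfrac12(r_i^2+r_j^2).$$

Replacing $x_k$ by $z_k$ and adding the last coordinate gives

$$\langle p_j,v_k\rangle\ge-\tfrac12(r_i^2+r_j^2)-\kappa\|v_j\|r_k+(\rho_j-\rho_i)^2\ge-\frac\kappa M\|v_j\|\|v_k\|. \tag{13}$$

**Step 2: the future lies in a pointed cone.** Let $e_k=v_k/\|v_k\|$, and let $y$ be the point of least norm in $\operatorname{conv}\{e_k:k>i\}$. By Carathéodory's theorem, $y$ is a convex combination

$$y=\sum_{l=1}^{n+2}\lambda_le_{k_l},\qquad k_1\le\dots\le k_{n+2}.$$

Write $\Sigma_l=\lambda_1+\dots+\lambda_l$ and $\Sigma_0=0$. Take the inner product of $y$ with $p_{k_l}/\|v_{k_l}\|$. Applying (12) to the first $l$ terms and (13) to the others, we find

$$\kappa\|y\|\ge\lambda_l-\kappa\Sigma_{l-1}-\kappa/M .$$

Thus $\Sigma_l\le(1+\kappa)\Sigma_{l-1}+\kappa(\|y\|+1/M)$. Iterating gives

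$$1=\Sigma_{n+2}\le(1+\kappa)^{n+2}(\|y\|+1/M),$$

so $\|y\|\ge2/M$. By minimality of $y$, we have $\langle y/\|y\|,e_k\rangle\ge\|y\|\ge2/M$ for all $k>i$.

Fix a finite $(1/M)$-net $\mathcal N$ of the unit sphere of $\mathbb R^{n+1}$, independently of $i$. Some $\omega_i\in\mathcal N$ then satisfies

$$\langle\omega_i,\zeta_k-\zeta_i\rangle\ge\|v_k\|/M\qquad\text{for all }k>i. \tag{14}$$

**Step 3: summation.** For $k>i$, inequality (6) with $j=i+1$ gives

$$\|x_k-z_{i+1}\|^2\le\kappa\|x_k-z_i\|^2+r_i^2+r_{i+1}^2 .$$

Here $\|x_k-z_i\|\le2\|v_k\|$ and $r_i+r_{i+1}\le\|v_k\|$. The triangle inequality gives $\|z_{i+1}-z_i\|\le C\|v_k\|$. By (14),

$$\|z_{i+1}-z_i\|\le C\langle\omega_i,\zeta_k-\zeta_i\rangle\qquad\text{for all }k>i .$$

For $\omega\in\mathcal N$, list the indices with $\omega_i=\omega$ as $i_1<\dots<i_N$, and put $i_{N+1}=m$. Apply the last inequality with $i=i_l$ and $k=i_{l+1}$. The right sides telescope, so

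$$\sum_{l=1}^N\|z_{i_l+1}-z_{i_l}\|\le C\|\zeta_m-\zeta_{i_1}\|\le C\Big(\operatorname{diam}\{z_i\}+2M\sum_ir_i\Big).$$

Summing over $\mathcal N$ completes the proof. ∎

### A.3 Proof of Theorem 3.1

Redefining $a$ after $t_2$ does not change the earlier trajectory, so we may assume $t_2=\infty$. Let $\Lambda\ge2$ be a constant to be chosen, and let $T$ be as in Lemma 3.2. Put $s_0=\beta(t_1)$. For $k\ge1$, let $s_k$ minimize $r$ on

$$I_k=[s_0+(k-1)T,\ s_0+kT].$$

For $k\ge0$, write $x_k=X(s_k)$, $z_k=Z(s_k)$, $r_k=r(s_k)$ and

$$d_k=\|z_{k+1}-z_k\|+r_k+r_{k+1}.$$

We have $I_k\subset[s_{k-1},s_{k+1}]$. By part 3 of Lemma 2.2, Lemma 3.2 applies on $I_k$ with $B=C(d_{k-1}+d_k)$. Hence

$$r_k\le\frac{C}{\sqrt\Lambda}\,(d_{k-1}+d_k)\qquad(k\ge1).$$

By part 2 of Lemma 2.2, the sampled points satisfy (6). By part 1, the $z_k$ have diameter at most $2R$, and $r_0,r_m\le CR$. Lemma 3.3 therefore gives, for every $m\ge1$,

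$$\sum_{k=0}^{m-1}d_k\le C\Big(R+\sum_{k=1}^{m-1}r_k\Big)\le CR+\frac{C_1}{\sqrt\Lambda}\sum_{k=0}^{m-1}d_k ,$$

where $C_1$ depends only on $n$, $\kappa$ and $\bar a$. Choose $\Lambda=\max\{2,4C_1^2\}$. Absorbing the last term and letting $m\to\infty$ gives $\sum_kd_k\le CR$.

The interval $[s_k,s_{k+1}]$ has length at most $2T$, and $r\le Cd_k$ on it. Thus

$$\int_{s_0}^\infty r\,ds\le CT\sum_kd_k\le CR\log\frac e{\underline a}.$$

Both $\|V\|$ and $\sqrt{e^sf(X)}$ are at most $r$. Returning to the time $t$ proves the theorem. ∎

### A.4 Proof of Lemma 4.2

Throughout, $w$ is smaller than a suitable absolute constant.

**Step 1: entering the region where $F$ vanishes.** The trajectory for $F$ satisfies $X\to1$ and $E_1\to0$, where $E_1$ is the energy with reference point $u=1$. Fix $s_1$ such that $a\le w$ on $[s_1,\infty)$ and

$$|X(s_1)-1|<\tfrac1{10},\qquad E_1(s_1)<\tfrac1{200}.$$

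By continuous dependence, both inequalities also hold for $f=F+\varepsilon\phi_w$ when $\varepsilon$ is small. We also require $\varepsilon e^{s_1}<1/10$. From now on we follow the trajectory for $f$ on $s\ge s_1$, using the time $\tau=\varepsilon e^s$.

Since $f(1)\le\varepsilon$, (5) gives $E_1\le\frac1{200}+\tau$. For $\tau\le\frac1{10}$ it follows that $Z>\frac12$, and hence $X>\frac12$ by averaging.

Next, $f(0)=0$ and $E_0(s_1)\le\frac1{200}+\frac12(1.1)^2<1$. By (5), $E_0\le1$ from then on. Therefore

$$|Z|\le\sqrt2,\qquad |X|\le w+1/\tau. \tag{15}$$

The last time $\tau_*$ at which $|X|=\frac12$ thus lies in $[\frac1{10},3]$. After $\tau_*$ we have $|X|\le\frac12$ and $|Y-X|\le2w$, so $F'(Y)=0$.

**Step 2: an almost conserved quantity.** Put $\xi=\tau X$. For $\tau\ge\tau_*$, system (2) becomes

$$\frac{d\xi}{d\tau}=Z,\qquad \frac{dZ}{d\tau}=-\phi_w'(Y).$$

Let $\tau^*=w^{-1/3}$ and $\rho=3w\tau^*$, and consider the interval $[\tau_*,\tau^*]$. If $|\xi|\ge\rho$, then $|X|\ge3w$, and so $\phi_w'(Y)=\operatorname{sign}\xi$. The quantity

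$$H=|\xi|+\tfrac12Z^2$$

is therefore constant while the trajectory is outside the strip $|\xi|\le\rho$. Inside the strip, $|dH/d\tau|\le2|Z|$. Initially $H(\tau_*)\ge\tau_*/2\ge\frac1{20}$.

We may assume $\rho\le\frac1{200}$. As long as $H\ge\frac1{40}$, we have $|Z|\ge\frac15$ in the strip, which has the following consequences.

- Each visit to the strip is a monotone crossing. It lasts at most $10\rho$ and changes $H$ by at most $4\rho$.
- Each stay outside the strip is a parabolic arc with $|dZ/d\tau|=1$. By (15), it lasts less than $3$.
- A complete excursion that leaves the strip with speed $v\ge\frac15$ lasts $2v\ge\frac25$, and satisfies $\int|Z|\,d\tau=v^2\ge\frac1{25}$.

There are thus at most $3\tau^*$ crossings, and their total effect on $H$ is at most $12\rho\tau^*=36w^{1/3}<\frac1{40}$. So $H$ cannot reach $\frac1{40}$, and the three statements hold on all of $[\tau_*,\tau^*]$.

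**Step 3: the length.** Every subinterval of $[\tau_*,\tau^*]$ of length $7$ contains a complete excursion. Summing over consecutive subintervals gives

$$\int_{\tau_*}^{\tau^*}|Z|\,\frac{d\tau}{\tau}\ge\frac1{175}\log\tau^*-O(1).$$

By (15), $\int_{\tau_*}^{\tau^*}|X|\,d\tau/\tau=O(1)$. The implied constants are absolute. Since $ds=d\tau/\tau$,

$$\mathcal L\ge\int_{\tau_*}^{\tau^*}|Z-X|\,\frac{d\tau}\tau\ge\frac1{525}\log\frac1w-O(1).$$

This proves the lemma for $w_0$ small enough. ∎

### A.5 Proof of Theorem 4.1

**Part 1.** Take $f=\varepsilon\phi_w$. For small $\varepsilon$, this function is $L$-smooth and $R\le2$. If $w\le w_0$, apply Lemma 4.2 with $F=0$, whose trajectory is constant at $1$. If $w_0<w\le\frac12$, then $f(X)\to0$ forces $\mathcal L\ge\frac34$, which suffices after decreasing $c$.

**Part 2.** We first show that trajectories settle when the objective has a flat bottom. Let $F\ge0$ be convex with Lipschitz derivative, and suppose that it vanishes at two points $u\ne\tilde u$. Then

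$$G\,(u-\tilde u)=e^s\big(D_F(\tilde u,Y)-D_F(u,Y)\big),$$

which is integrable by (5). Hence $Z$ converges. The limit $u_\infty$ is also the limit of $X$, and it is a zero of $F$.

By (4), $e^sF(X)\le|G|\,|X-u|+aq$. The right side is integrable, by (5) and because eventually $a\le1-a$. Moreover, $e^sF(X)$ has a limit, since $E_{u_\infty}$ is non-increasing and $Z$ converges. This limit must be zero. Thus

$$Z\to u_\infty,\qquad e^sF(X)\to0. \tag{16}$$

We now construct convex $C^\infty$ functions $f_j\ge0$ whose zero sets are nested nondegenerate intervals $U_j$. Start with $f_0=0$ and $U_0=\mathbb R$.

Given $f_j$, let $u_j\in U_j$ be the limit of its trajectory. Choose $m_j$ and $\ell_j$, with $0<|\ell_j|\le2^{-j}$, such that

$$u_j=m_j+\ell_j,\qquad m_j+\ell_j[-1,1]\subset U_j .$$

The sign of $\ell_j$ is free, so this is possible even when $u_j$ is an endpoint of $U_j$. Choose $w_j\le w_0$ with $c_0|\ell_j|\log(1/w_j)>j$, and set

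$$f_{j+1}=f_j+\psi_j,\qquad \psi_j(x)=\varepsilon_j\,\ell_j^2\,\phi_{w_j}\Big(\frac{x-m_j}{\ell_j}\Big).$$

The zero set of $f_{j+1}$ is $U_{j+1}=m_j+\ell_j[-w_j/2,w_j/2]$.

The Euclidean system (2) is invariant under the substitution $x=m_j+\ell_jy$ combined with division of the objective by $\ell_j^2$. By (16) and $a\to0$, Lemma 4.2 applies in the coordinate $y$. For all sufficiently small $\varepsilon_j$, the trajectory for $f_{j+1}$ therefore has length greater than $j$.

We choose $\varepsilon_j$ and a tolerance $\delta_j>0$ in turn. First take $\varepsilon_j$ small enough for the preceding conclusion, and so that

$$\sup_{\mathbb R}|\psi_j^{(k)}|\le2^{-j-1}\min\{L,\delta_0,\dots,\delta_{j-1}\}\qquad(1\le k\le j+2). \tag{17}$$

The length for $f_{j+1}$ exceeds $j$ already on a bounded time interval. By continuous dependence, there is $\delta_j>0$ such that the same is true for every $L$-smooth convex $f$ with $\sup|f'-f_{j+1}'|\le\delta_j$.

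The intervals $U_j$ shrink to a single point $x^*$, at which every $\psi_j$ vanishes. By (17), the series $f=\sum_j\psi_j$ converges locally uniformly together with all its derivatives. Its sum is convex, $C^\infty$ and $L$-smooth, and vanishes only at $x^*$. Also by (17), $\sup|f'-f_{j+1}'|\le\delta_j$ for every $j$. The length of the trajectory for $f$ exceeds every $j$, so $\mathcal L=\infty$. ∎
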